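\documentclass[10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\bfone}{\boldsymbol{1}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\hat}{\widehat}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{remark}{Remark}

\title[Accelerated Gossip through an Energy Inequality]{The Euler--Poisson--Darboux Limit of Accelerated Gossip through an Energy Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Jacobi polynomial iteration is an accelerated gossip algorithm. Berthier and Li proved that on $\Z^d$ it spreads a unit mass almost uniformly over an ellipsoid growing at linear speed, the fundamental solution of an Euler--Poisson--Darboux equation. Their proof rests on the asymptotic theory of Jacobi polynomials, on Bessel functions and on a continuity theorem for signed measures. We give a short, self-contained proof that needs none of these. It applies one triangle inequality in the plane three times, directly to the recursion, and concludes with Plancherel's formula. The argument also removes the sinc filter from the local limit theorem, as Berthier and Li conjectured. It covers all mass-preserving second-order iterations whose coefficients agree with the Jacobi ones up to $O(n^{-2})$.
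\end{abstract}

\maketitle

\section{Introduction}

Many decentralized computations require the nodes of a network to average their values while talking only to their neighbors. Procedures for this task are called gossip algorithms. The most basic one repeats a local average \citep{boyd2006}. On a lattice it behaves like a random walk, so $n$ rounds carry the bulk of the information only to distance $\sqrt n$.

\citet{berthier2020} introduced a faster scheme, the Jacobi polynomial iteration, in which each node also remembers its previous value. \citet{berthier2022} identified its scaling limit on $\Z^d$ as the Euler--Poisson--Darboux (EPD) equation
\begin{equation}
\label{eq:epd}
\partial_{tt}u+\frac{d+1}{t}\,\partial_t u=\nabla_y\cdot(Q\nabla_y u)\,,
\end{equation}
where $Q$ is the covariance matrix of the local average. The fundamental solution of \eqref{eq:epd} is the uniform density on a dilated ellipsoid:
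\begin{equation}
\label{eq:u}
u(t,y)=\frac{1}{t^d}\,U\Big(\frac yt\Big)\,,\qquad
U(y)=\frac{\bfone_{\{\langle y,Q^{-1}y\rangle\leq1\}}}{(\det Q)^{1/2}|B(0,1)|}\,.
\end{equation}
Their main result is the convergence of the iterates to $u$, in a weak sense and in a local $\ell^2$ sense. To our knowledge, theirs is the only proof so far. It recognizes Jacobi polynomials in the iterates, and obtains the two essential estimates from the asymptotic theory of these polynomials \citep{szego}.

\medskip\noindent
\textbf{Contributions.} We reprove both convergence theorems, under the same assumptions, without special functions. Each Fourier mode of the iteration is a damped oscillator, and one step of such an oscillator cannot increase its energy (Lemma~\ref{lem:energy}). Applied to three sequences, this fact shows that the modes are bounded, identifies their limit, and gives their decay. No result is imported beyond Plancherel's formula and the convergence theorems of integration.

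The proof uses only the leading terms of the recursion coefficients, so it applies to a whole class of iterations. It also compares the iterates with $u$ itself rather than with a smoothed version of $u$. This settles the conjecture in \citep[Remark~1]{berthier2022}.

\medskip\noindent
\textbf{Structure of the paper.} Section~\ref{sec:setting} defines the iterations. Section~\ref{sec:heuristic} explains the idea and its relation to earlier work, and Section~\ref{sec:rigorous} states the results. The complete proof of the theorems is in Appendices~\ref{ap:mode} and~\ref{ap:theorems}. Appendix~\ref{ap:remarks} justifies two side remarks that the proof does not use.

\medskip\noindent
\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm, $|B(0,1)|$ for the volume of the unit ball of $\R^d$, and $T=[-\pi,\pi]^d$. Fourier transforms are $\hat f(\xi)=\sum_v f(v)e^{i\langle\xi,v\rangle}$ on $\Z^d$ and $\hat f(\xi)=\int f(y)e^{i\langle\xi,y\rangle}\diff y$ on $\R^d$. The random variable $Y$ is the first coordinate of a uniform point in the unit ball. Its density on $[-1,1]$ is proportional to $(1-y^2)^{(d-1)/2}$.

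\section{Setting}
\label{sec:setting}

\noindent
\textbf{Local averaging.} Let $\omega$ be a finitely supported probability vector on $\Z^d$, $d\geq1$, whose covariance $Q=\sum_v\omega(v)vv^\top$ is invertible. As in \citep{berthier2022}, we assume that $\omega$ is symmetric, $\omega(-v)=\omega(v)$, and aperiodic. The latter means that the random walk with increments $\omega$ is irreducible with period one.

\medskip\noindent
\textbf{Second-order iterations.} Starting from the unit mass $x_0=\bfone_0$ at the origin, let
\begin{equation}
\label{eq:iteration}
x_{n+1}=a_n\,\omega*x_n+b_nx_n-c_nx_{n-1}\,,\qquad n\geq0\,,
\end{equation}
with real coefficients and $c_0=0$. Our only hypothesis on the coefficients is
\begin{equation}
\label{eq:H}\tag{H}
a_n+b_n-c_n=1\,,\qquad b_n=O(n^{-2})\,,\qquad c_n=1-\frac{d+1}{n}+O(n^{-2})\,.
\end{equation}

\medskip\noindent
\textbf{The Jacobi polynomial iteration.} With $\alpha=d/2$ and $\ell=2n+\alpha$, the iteration of \citet{berthier2020} is given, for all $n\geq0$, by
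\begin{equation}
\label{eq:jacobi}
a_n=\frac{(\ell+1)(\ell+2)}{2(n+1+\alpha)^2}\,,\qquad
b_n=\frac{\alpha^2(\ell+1)}{2\ell(n+1+\alpha)^2}\,,\qquad
c_n=\frac{n^2(\ell+2)}{\ell(n+1+\alpha)^2}\,.
\end{equation}
It satisfies \eqref{eq:H}. Indeed, after multiplication by $4\ell(n+1+\alpha)^2$, the first condition is the identity
\[
2\ell(\ell+1)(\ell+2)+2\alpha^2(\ell+1)-(\ell-\alpha)^2(\ell+2)=\ell(\ell+2+\alpha)^2\,.
\]
The second is clear, and the third follows from $c_n=(1+2/\ell)\big(1+(1+\alpha)/n\big)^{-2}$.

\section{Heuristic Derivation and Discussion}
\label{sec:heuristic}

\subsection{One mode of the EPD equation}

This subsection is motivation only. A spatial Fourier mode of \eqref{eq:epd} with frequency $\theta$ solves
\[
f''+\frac{2\gamma}{t}f'+\theta^2f=0\,,\qquad f(0)=1\,,\quad f'(0)=0\,,\qquad\gamma=\frac{d+1}{2}\,.
\]
Three properties of $f$ can be seen without Bessel functions.
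\begin{enumerate}
\item The energy $f^2+(f'/\theta)^2$ does not increase, so $f$ is bounded.
\item An integration by parts shows that $f(t)=\E\,e^{it\theta Y}$, the characteristic function of a ball.
\item The function $q=t^\gamma f$ solves $q''+\theta^2q=\gamma(\gamma-1)t^{-2}q$. From time $1/\theta$ on, the right-hand side changes the energy of $q$ by at most a constant factor, because $\theta^{-1}\int_{1/\theta}^\infty t^{-2}\diff t=1$. Hence $f(t)=O((t\theta)^{-\gamma})$.
\end{enumerate}
Since $2\gamma>d$, this decay is square integrable in dimension $d$. The three steps of Appendix~\ref{ap:mode} are the discrete versions of these three properties.

\subsection{Relation to the earlier proof}

We keep from \citet{berthier2022} the reduction to a single mode by Plancherel's formula and dominated convergence. The results they import are replaced as follows.

\begin{center}
\small
\begin{tabular}{@{}p{2.7cm}p{6.6cm}p{4.4cm}@{}}
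\toprule
Task & Earlier proof & This proof\\
\midrule
Limit of a mode & Mehler--Heine formula for Jacobi polynomials \citep[Theorem 8.1.1]{szego} & Lemma~\ref{lem:energy}\\[2pt]
Decay of a mode & Uniform bounds on Jacobi polynomials \citep[Theorem 7.32.2]{szego} & Lemma~\ref{lem:energy}\\[2pt]
Recognizing $u$ & Bessel formula for $\hat u$ \citep{bresters1973} & Not needed: the limit appears as an average over the ball\\[2pt]
Weak convergence & Separate argument, with a L\'evy theorem for signed measures \citep{baez1993} & Cauchy--Schwarz, from local convergence\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Related techniques}

For the coefficients \eqref{eq:jacobi}, the statement of Proposition~\ref{prop:mode} below is classical, and the tools in our proof of it are also known. The energy is the Pr\"ufer, or EFGP, amplitude of spectral theory \citep{kiselev1998}. It is also the conserved energy of the discrete wave equation, see \citep{apers2024}. The comparison sequence $g_n$ is Laplace's integral for the Gegenbauer polynomials \citep[Section 4.10]{szego}, and multiplication by $n^\gamma$ imitates Liouville's substitution. Endpoint asymptotics were derived from recurrence coefficients by \citet{aptekarev1993} and \citet{tulyakov2001}. Transfer-matrix bounds near a spectral edge appear, for example, in \citep{lukic2017}. We rely on none of these results. Our contribution is to obtain all that the gossip theorems need from one inequality.

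\section{Rigorous convergence results}
\label{sec:rigorous}

\subsection{Second-order iterations and the EPD equation}

Let $\omega$ be as in Section~\ref{sec:setting}, let $x_n$ be given by \eqref{eq:iteration} with coefficients satisfying \eqref{eq:H}, and let $u$ be given by \eqref{eq:u}.

\begin{thm}[Weak Convergence]
\label{thm:weak}
For every $t>0$ and every continuous function $\varphi$ on $\R^d$,
\[
\sum_{v\in\Z^d}x_{\lfloor t/\varepsilon\rfloor}(v)\,\varphi(\varepsilon v)\xrightarrow[\varepsilon\to0]{}\int_{\R^d}u(t,y)\varphi(y)\,\diff y\,.
\]
\end{thm}

\begin{thm}[Local Convergence]
\label{thm:local}
Let $\psi(y)=\prod_{j=1}^d\frac{\sin(\pi y_j)}{\pi y_j}$. As $n\to\infty$,
\begin{align}
\sum_{v\in\Z^d}\big(x_n(v)-(u(n,\cdot)*\psi)(v)\big)^2&=o(n^{-d})\,,\label{eq:filtered}\\
\sum_{v\in\Z^d}\big(x_n(v)-u(n,v)\big)^2&=o(n^{-d})\,.\label{eq:unfiltered}
\end{align}
\end{thm}

For the coefficients \eqref{eq:jacobi}, Theorem~\ref{thm:weak} and \eqref{eq:filtered} are Theorems~3 and~4 of \citet{berthier2022}, and \eqref{eq:unfiltered} is the statement they conjectured. The proofs are in Appendix~\ref{ap:theorems}.

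\begin{remark}[Beyond the Jacobi coefficients]
\label{rem:rate}
Remark~3 of \citet{berthier2022} conjectures the same limit for all mass-preserving iterations with $a_n\to2$ and $c_n=1-(d+1)/n+o(1/n)$. The theorems confirm this under the error bounds in \eqref{eq:H}. Without a further hypothesis the conjecture is false, see Appendix~\ref{ap:remarks}.
\end{remark}

\begin{remark}[The standard grid]
\label{rem:period}
For the coefficients \eqref{eq:jacobi}, aperiodicity can be weakened to irreducibility, see Appendix~\ref{ap:remarks}. The results therefore hold for the nearest-neighbor average on $\Z^d$, which has period two.
\end{remark}

\subsection{Application: sharp rates}

We also recover Corollary~1 of \citet{berthier2022}.

\begin{coro}
\label{coro:rate}
Under the assumptions of the theorems,
\[
n^d\sum_{v\in\Z^d}x_n(v)^2\xrightarrow[n\to\infty]{}\frac{1}{(\det Q)^{1/2}|B(0,1)|}\,.
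\]
\end{coro}

\appendix

\section{The energy of one Fourier mode}
\label{ap:mode}

Taking Fourier transforms in \eqref{eq:iteration} gives $\hat x_n=p_n(\hat\omega)$, where
\begin{equation}
\label{eq:p}
p_0=1\,,\qquad p_{n+1}(\lambda)=(a_n\lambda+b_n)\,p_n(\lambda)-c_n\,p_{n-1}(\lambda)\,.
\end{equation}
Note that $p_n(1)=1$ by \eqref{eq:H}. Set $\gamma=(d+1)/2\geq1$.

\begin{proposition}
\label{prop:mode}
Assume \eqref{eq:H}.
\begin{enumerate}
\item\label{it:limit} If $n\theta_n\to t\in(0,\infty)$, then $p_n(\cos\theta_n)\to\E\,e^{itY}$.
\item\label{it:decay} For every $\theta_0\in(0,\pi)$ there is $C$ such that, for all $n\geq1$ and $0<\theta\leq\theta_0$,
\[
|p_n(\cos\theta)|\leq C\min\big(1,(n\sin\theta)^{-\gamma}\big)\,.
\]
\end{enumerate}
\end{proposition}

Let $0<\theta\leq\theta_0$, and write $\lambda=\cos\theta$ and $s=\sin\theta$. The \emph{energy} of a real sequence $f$ at time $n$ is
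\[
N_n(f)=\frac1s\,\big|f_n-e^{i\theta}f_{n-1}\big|\,.
\]

\begin{lem}
\label{lem:energy}
The numbers $|f_n|$, $|f_{n-1}|$ and $|\lambda f_n-f_{n-1}|/s$ are at most $N_n(f)$. Moreover, if
\[
f_{n+1}-\lambda f_n=\kappa\,(\lambda f_n-f_{n-1})+r\qquad\text{with }|\kappa|\leq1\,,
\]
then $N_{n+1}(f)\leq N_n(f)+|r|/s$.
\end{lem}

\begin{proof}
Expanding the squares, we find that for every $n$,
\[
N_n(f)=\Big\|\Big(f_n\,,\ \frac{\lambda f_n-f_{n-1}}{s}\Big)\Big\|\,,\qquad
N_{n+1}(f)=\Big\|\Big(f_n\,,\ \frac{f_{n+1}-\lambda f_n}{s}\Big)\Big\|\,.
\]
These formulas give the first claim. The second is then the triangle inequality in $\R^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mode}]
We abbreviate $p_n=p_n(\lambda)$. Since $c_0=0$, we are free to set $p_{-1}=\lambda$, so that $N_0(p)=1$. No constant below depends on $n$ or $\theta$.

\medskip\noindent
\textbf{Step 1: boundedness.} Let $\kappa_n=n/(n+d+1)$. As $a_n=1+c_n-b_n$, the recursion \eqref{eq:p} reads
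\begin{equation}
\label{eq:perturbed}
p_{n+1}-\lambda p_n=\kappa_n(\lambda p_n-p_{n-1})+r_n\,,\qquad
r_n=(c_n-\kappa_n)(\lambda p_n-p_{n-1})+b_n(1-\lambda)p_n\,.
\end{equation}
Since $(1-\lambda)/s=\tan(\theta/2)$, we have $|r_n|/s\leq\delta_nN_n(p)$, where $\delta_n=|c_n-\kappa_n|+|b_n|\tan(\theta_0/2)$. This sequence is summable by \eqref{eq:H}. The lemma gives $N_{n+1}(p)\leq(1+\delta_n)N_n(p)$, hence
\begin{equation}
\label{eq:bounded}
|p_n|\leq N_n(p)\leq M:=\prod_{k\geq0}(1+\delta_k)\,,\qquad |r_n|/s\leq M\delta_n\,.
\end{equation}

\medskip\noindent
\textbf{Step 2: limit.} Let $Z=\lambda+isY$ and $g_n=\E\,Z^n$ for $n\geq0$, and set $g_{-1}=\lambda$. These numbers are real because $Y$ is symmetric. Integration by parts against the density of $Y$ gives $(d+1)\,\E[Yh(Y)]=\E[(1-Y^2)h'(Y)]$ for every polynomial $h$. Also $s^2(1-Y^2)=Z^2-2\lambda Z+1$. Therefore, for $n\geq1$,
\[
(d+1)(g_{n+1}-\lambda g_n)=(d+1)\,is\,\E[YZ^n]=-ns^2\,\E[(1-Y^2)Z^{n-1}]=-n(g_{n+1}-2\lambda g_n+g_{n-1})\,.
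\]
Together with $g_1=\lambda g_0$, this says that $g$ solves \eqref{eq:perturbed} with no remainder. Apply the lemma to $p-g$, whose energy at time $0$ is zero:
\[
\sup_{n\geq0}|p_n-g_n|\leq\sum_{k\geq0}\frac{|r_k|}{s}\,.
\]
Each $r_k$ is a polynomial in $\lambda$ that vanishes at $\lambda=1$, so $r_k/s\to0$ as $\theta\to0$. By \eqref{eq:bounded} and dominated convergence, the whole sum tends to $0$. Finally, if $\theta=\theta_n$ and $n\theta_n\to t$, then $|Z|\leq1$ and $Z=1+(itY+o(1))/n$. Hence $g_n\to\E\,e^{itY}$, which proves \eqref{it:limit}.

\medskip\noindent
\textbf{Step 3: decay.} Let $m=\lceil1/s\rceil+1$, so that $1/s\leq m-1$ and $2\leq m\leq3/s$. Put $q_n=(n/m)^\gamma p_n$ for $n\geq1$. This weight cancels the damping. Indeed, \eqref{eq:H} gives $a_n=2-2\gamma/n+O(n^{-2})$ and $c_n=1-2\gamma/n+O(n^{-2})$, so for $n\geq2$,
\begin{align*}
q_{n+1}&=\Big(\frac{n+1}{n}\Big)^{\gamma}(a_n\lambda+b_n)\,q_n-\Big(\frac{n+1}{n-1}\Big)^{\gamma}c_n\,q_{n-1}\\
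&=\big(2\lambda+O(n^{-2})\big)\,q_n-\big(1+O(n^{-2})\big)\,q_{n-1}\,.
\end{align*}
The lemma with $\kappa=1$ gives $N_{n+1}(q)\leq\big(1+K/(sn^2)\big)N_n(q)$ for some constant $K$. Since $\sum_{n\geq m}n^{-2}\leq1/(m-1)\leq s$, we obtain
\[
|q_n|\leq N_n(q)\leq e^KN_m(q)\,,\qquad n\geq m\,.
\]
Now $q_m=p_m$, and $|q_{m-1}-p_{m-1}|\leq\gamma M/m\leq\gamma Ms$ by Bernoulli's inequality. Thus $N_m(q)\leq N_m(p)+\gamma M\leq(1+\gamma)M$, and
\[
|p_n|\leq(1+\gamma)Me^K\,(m/n)^\gamma\,,\qquad n\geq m\,.
\]
By \eqref{eq:bounded}, this bound also holds for $1\leq n<m$. As $m\leq3/s$ and $|p_n|\leq M$, this proves \eqref{it:decay}.
\end{proof}

\section{Proof of Theorems~\ref{thm:weak} and~\ref{thm:local} and of Corollary~\ref{coro:rate}}
\label{ap:theorems}

By symmetry $\hat\omega$ is real, so we can write $\hat\omega(\xi)=\cos\theta(\xi)$ with $\theta(\xi)\in[0,\pi]$. If $|\hat\omega(\xi)|=1$, then $e^{i\langle\xi,v\rangle}$ is constant on the support of each convolution power of $\omega$. By aperiodicity, one of these supports contains $0$ and the canonical basis, so $\xi\in2\pi\Z^d$. Hence $|\hat\omega|<1$ on $T\setminus\{0\}$. Near $0$ we have $\hat\omega(\xi)=1-\frac12\langle\xi,Q\xi\rangle+O(\|\xi\|^4)$. By compactness, there are $\theta_0<\pi$ and $c>0$ such that, for $\xi\in T$ and $\zeta\in\R^d$,
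\begin{equation}
\label{eq:theta}
\theta(\xi)\leq\theta_0\,,\qquad\sin\theta(\xi)\geq c\|\xi\|\,,\qquad n\,\theta(\zeta/n)\xrightarrow[n\to\infty]{}\|Q^{1/2}\zeta\|\,.
\end{equation}

\subsection{Proof of Local Convergence and of the sharp rate}

For $f\in\ell^2(\Z^d)$, define $F_nf(\zeta)=\hat f(\zeta/n)\bfone_{\{\zeta\in nT\}}$. By Plancherel's formula,
\begin{equation}
\label{eq:plancherel}
\|F_nf\|_{L^2(\R^d)}^2=(2\pi n)^d\,\|f\|_{\ell^2(\Z^d)}^2\,.
\end{equation}
Let $w_n$ and $u_n$ be the restrictions to $\Z^d$ of $u(n,\cdot)*\psi$ and $u(n,\cdot)$. We show that $F_nx_n$, $F_nw_n$ and $F_nu_n$ all converge to $\hat U$ in $L^2(\R^d)$. Then \eqref{eq:plancherel}, applied to $x_n-w_n$ and $x_n-u_n$, is Theorem~\ref{thm:local}. Applied to $x_n$, it gives $n^d\|x_n\|_{\ell^2}^2\to(2\pi)^{-d}\|\hat U\|_{L^2}^2=\int U^2$, which is Corollary~\ref{coro:rate}.

\medskip\noindent
\textbf{The iterates.} The function $U$ is the density of $Q^{1/2}X$, with $X$ uniform in the unit ball. By rotation invariance of $X$, we have $\hat U(\zeta)=\E\,e^{i\|Q^{1/2}\zeta\|Y}$. On $nT$ we have $F_nx_n(\zeta)=p_n(\cos\theta(\zeta/n))$. Thus Proposition~\ref{prop:mode} and \eqref{eq:theta} give, for $\zeta\neq0$,
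\[
F_nx_n(\zeta)\to\hat U(\zeta)\,,\qquad|F_nx_n(\zeta)|^2\leq C^2\min\big(1,(c\|\zeta\|)^{-d-1}\big)\,.
\]
The bound is integrable on $\R^d$, so $F_nx_n\to\hat U$ in $L^2$ by dominated convergence.

\medskip\noindent
\textbf{The filtered solution.} Since $\psi(y)=(2\pi)^{-d}\int_Te^{-i\langle\xi,y\rangle}\diff\xi$, Fubini's theorem gives
\[
w_n(v)=\frac{1}{(2\pi)^d}\int_T\hat U(n\xi)\,e^{-i\langle\xi,v\rangle}\diff\xi\,.
\]
This means that $F_nw_n=\hat U\bfone_{nT}$, which tends to $\hat U$ in $L^2$. At this point \eqref{eq:filtered} is proved.

\medskip\noindent
\textbf{The unfiltered solution.} We have $u_n(v)=n^{-d}U(v/n)$, and $U$ is Riemann integrable. Convergence of Riemann sums gives $F_nu_n\to\hat U$ pointwise and, with \eqref{eq:plancherel},
\[
\|F_nu_n\|_{L^2}^2=(2\pi)^d\,n^{-d}\sum_vU(v/n)^2\longrightarrow(2\pi)^d\int U^2=\|\hat U\|_{L^2}^2\,.
\]
Pointwise convergence and convergence of the norms imply convergence in $L^2$: apply Fatou's lemma to $2|F_nu_n|^2+2|\hat U|^2-|F_nu_n-\hat U|^2\geq0$. \qed

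\subsection{Proof of Weak Convergence}

As $\omega$ has finite support, there is $R$ such that $x_n$ and $u_n$ are supported in the ball of radius $Rn$. This ball contains $O(n^d)$ lattice points, so \eqref{eq:unfiltered} and the Cauchy--Schwarz inequality give $\|x_n-u_n\|_{\ell^1}\to0$. Take $n=\lfloor t/\varepsilon\rfloor$, so that $\varepsilon n\to t$. The function $\varphi$ is bounded and uniformly continuous on bounded sets. Hence
\[
\sum_vx_n(v)\varphi(\varepsilon v)=\frac1{n^d}\sum_vU\Big(\frac vn\Big)\varphi\Big(t\,\frac vn\Big)+o(1)\longrightarrow\int U(y)\varphi(ty)\,\diff y=\int u(t,y)\varphi(y)\,\diff y\,.
\]
This proves Theorem~\ref{thm:weak}. \qed

\section{Proof of Remarks~\ref{rem:rate} and~\ref{rem:period}}
\label{ap:remarks}

\subsection{A counterexample without error bounds}

Take $d=1$, $\omega(0)=1/2$ and $\omega(\pm1)=1/4$. Let $c_n=n/(n+2)$, $b_n=\pm(n+2)^{-1/2}$ and $a_n=1+c_n-b_n$. Then $a_n\to2$ and $c_n=1-2/n+o(1/n)$.

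Since $\hat\omega(\pi)=0$, the numbers $z_n=\hat x_n(\pi)$ satisfy $z_0=1$ and $z_{n+1}=b_nz_n-c_nz_{n-1}$. Choose the signs of the $b_n$ inductively so that $|z_{n+1}|=|b_n||z_n|+c_n|z_{n-1}|$, and put $\mu_n=\min(|z_n|,|z_{n-1}|)>0$. For $n\geq14$ we have $|b_n|+c_n\geq1+|b_n|/2$. It follows that $\mu_{n+1}\geq\mu_n$ and $\mu_{n+2}\geq(1+|b_{n+1}|/2)\mu_n$. Therefore $\|x_n\|_{\ell^1}\geq|z_n|\to\infty$.

Weak convergence would make $\|x_n\|_{\ell^1}$ bounded, by the uniform boundedness principle. So would local convergence, by the Cauchy--Schwarz inequality. Both therefore fail. \qed

\subsection{Irreducible averages}

Take the coefficients \eqref{eq:jacobi}, and let $\omega$ be symmetric and irreducible. Aperiodicity was used only to prove that $F_nx_n\to\hat U$ in $L^2$. Irreducibility still gives $\hat\omega<1$ on $T\setminus\{0\}$. So \eqref{eq:theta} holds on the part of $T$ where $\hat\omega\geq0$, which contains a neighborhood of $0$, and the argument above applies there. It remains to show that
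\[
\int_{T\cap\{\hat\omega<0\}}n^d\,p_n(\hat\omega(\xi))^2\,\diff\xi\longrightarrow0\,.
\]
By Proposition~\ref{prop:mode}.\eqref{it:decay}, the integrand tends to $0$ outside the null set $\{\hat\omega=-1\}$. It thus suffices to prove that $p_n=O(n^{-d/2})$ uniformly on $(-1,0]$.

Let $\rho_n=\prod_{k=1}^n(1+\alpha/k)$, which is of order $n^{d/2}$. The polynomials $\tilde p_n(\lambda)=(-1)^n\rho_n\,p_n(-\lambda)$ satisfy \eqref{eq:p} with $\tilde c_0=0$ and
\[
\tilde a_n=\frac{\rho_{n+1}}{\rho_n}a_n\,,\qquad
\tilde b_n=-\frac{\rho_{n+1}}{\rho_n}b_n=O(n^{-2})\,,\qquad
\tilde c_n=\frac{\rho_{n+1}}{\rho_{n-1}}c_n=1-\frac1n+O(n^{-2})\,.
\]
Moreover $\tilde a_n+\tilde b_n-\tilde c_n=1$, which after clearing denominators is the identity
\[
2\ell(\ell+1)(\ell+2)-2\alpha^2(\ell+1)-(\ell^2-\alpha^2)(\ell+2)=\ell\big((\ell+2)^2-\alpha^2\big)\,.
\]
Step~1 of Appendix~\ref{ap:mode}, with $\kappa_n=n/(n+1)$ and $\theta_0=\pi/2$, now shows that the $\tilde p_n$ are uniformly bounded on $[0,1)$. This is the required bound on $p_n$. \qed

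\end{document}
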